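# Private Graph Distance Release beyond $\ell_1$ Neighbors: Optimal Error $n^{1/3+o(1)}$ for $\ell_{3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Li and Li showed how to publish, under weight differential privacy, a synthetic graph that preserves all distances of an $n$-vertex graph up to additive error $\tilde O(n^{1/2})$. Recent work lowered the error to $\tilde O(n^{1/3})$. These results hide a change of the weights of $\ell_1$ norm one, so their error grows linearly with the number of edges that one person influences.

We give a polynomial-time algorithm with error $n^{1/3+o(1)}$ that hides every change of $\ell_{3/2}$ norm one. Both exponents are optimal. Under $\ell_{3/2}$ neighbors a single distance already requires error $\Omega(n^{1/3})$, and under $\ell_p$ neighbors with $p>3/2$ it requires polynomially more. As a consequence, a person who changes $L$ edges by one unit each can be protected with error $L^{2/3}n^{1/3+o(1)}$ instead of $\tilde O(Ln^{1/3})$.

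We also show that the optimal error is $n^{1-1/p+o(1)}$ for every $p\in[3/2,\infty]$. For $p\ge2$ the bounds match up to polylogarithmic factors.

## 1 Introduction

Differential privacy (DP) [DMNS06] requires that the output of an algorithm be distributed almost identically on neighboring inputs. The strength of this guarantee depends on which inputs count as neighbors.

**Private edge weights.** In the model of Sealfon [Sea16], the graph is public and its edge weights are private. The standard example is a road map whose travel times are computed from the trips of individual drivers. Two weight vectors are usually called neighbors if their $\ell_1$ distance is at most one. A driver, however, affects every road on a trip. A unit change on $L$ roads has $\ell_1$ norm $L$, while its $\ell_p$ norm is only $L^{1/p}$. Privacy for $\ell_p$ neighbors therefore becomes stronger as $p$ grows.

### 1.1 The Problem, and Previous Results

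We want to release all pairwise shortest path (APSP) distances of a graph with $n$ vertices and $m$ edges, minimizing the largest additive error. In this section the privacy parameters are fixed.

Perturbing each edge gives error $\tilde O(n)$ [Sea16]. The main theorem of Fan, Li and Li [FLL22] gives $\tilde O(n^{1/2})$ by adding noisy shortcuts between random vertices. Chen et al. [CGK+23] obtained this rate independently. Fan, Liu and Zou [FLZ26] reached $n^{1/3+o(1)}$ for changes to a single edge, and report an independent proof by Deng. Tofighi Mohammadi and Ebrahimi [TE26] proved $\tilde O(n^{1/3})$ for $\ell_1$ neighbors. Bodwin et al. [BDG+24] proved a lower bound of $\tilde\Omega(n^{1/4})$. (The preprint arXiv:2407.06913 announced a matching upper bound. We follow [FLZ26, TE26] in treating that bound as unproved.)

We know of no APSP result stated for $p>1$. Rescaling [TE26] gives error $\tilde O(m^{1-1/p}n^{1/3})$, which at $p=3/2$ is about $n^{2/3}$ even on sparse graphs. We ask how far the neighbor relation can be enlarged before the exponent $1/3$ must increase.

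### 1.2 Our Results and Techniques

**The exponent $1/3$ holds exactly up to $p=3/2$.** Theorems 3.10, 4.1 and 4.2 give the following bounds for arbitrary graphs and arbitrary nonnegative weights.

| Neighbors | Implied by [TE26] | This paper | Lower bound |
|---|---|---|---|
| $\ell_p$, $1<p<3/2$ | $\tilde O(m^{1-1/p}n^{1/3})$ | $n^{1/3+o(1)}$ | $\Omega(n^{1-1/p})$ |
| $\ell_{3/2}$ | $\tilde O(m^{1/3}n^{1/3})$ | $n^{1/3+o(1)}$ | $\Omega(n^{1/3})$ |
| $\ell_p$, $3/2<p<2$ | $\tilde O(m^{1-1/p}n^{1/3})$ | $n^{1-1/p+o(1)}$ | $\Omega(n^{1-1/p})$ |
| $\ell_p$, $2\le p\le\infty$ | $\tilde O(m^{1-1/p}n^{1/3})$ | $\tilde O(n^{1-1/p})$ | $\Omega(n^{1-1/p})$ |

The second row improves the main theorem of [FLL22] in both error and privacy. Compared with [FLZ26, TE26], the improvement is in the privacy guarantee. We do not lower the exponent for $p=1$.

**Techniques.** We maintain a public graph that overestimates all distances. For each pair, we privately sample a better route and publish noisy lengths of its pieces. We then descend into at most one random piece and repeat at a finer scale.

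A published piece is made cheaper than the private computation it replaces. An exchange argument then shows that two vertices are rarely joined by a long unpublished stretch. This bounds the number of routes through one vertex, which suffices for $\ell_1$. It also bounds the number of routes that share a long stretch, which is what $\ell_{3/2}$ requires. We use neither random terminals nor the private edge selection of [FLZ26, TE26].

### 1.3 More Related Work

- **Shortcuts.** We take from [FLL22] the device of biasing published lengths upward, so that ordinary shortest paths in the output are accurate. The observation that a pair with a good public estimate contributes no sensitivity is central to [FLZ26, TE26]. When paths are public, shortcuts that place little load on each edge were studied in [DGUW23, ABD+25].
- **Privacy accounting.** We sample with the exponential mechanism [MT07] and track moments of the privacy loss as in [BS16]. Charging the loss to the choices actually made goes back to private set cover [GLM+10].
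- **Other neighbor relations.** The $\ell_\infty$ relation has been studied for minimum spanning trees [HT24].

## 2 Background

Let $G=(\mathbb V,\mathbb E,w)$ be a connected simple undirected graph with $n$ vertices and weights $w\ge0$. Write $d$ for its distance function and $d_H$ for that of another graph $H$. Throughout, $0<\epsilon\le1$ and $0<\delta,\gamma\le1/2$, and
$$\Lambda=\log\frac{n}{\gamma\delta}.$$
Running times assume exact real arithmetic and exact sampling.

### 2.1 Differential Privacy

**Definition 2.1.** Weight vectors $w,w'$ are *$\ell_p$ neighbors* if $\|w-w'\|_p\le1$. An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP for $\ell_p$ neighbors* if, for all such $w,w'$ and all events $O$,
$$\Pr[\mathcal A(w)\in O]\le e^\epsilon\Pr[\mathcal A(w')\in O]+\delta.$$

The *privacy loss* $\mathcal L$ is the logarithm of the ratio of the output densities under $w$ and $w'$. To prove privacy it suffices to show $\Pr_w[\mathcal L>\epsilon]\le\delta$ for every ordered pair of neighbors.

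**Lemma 2.1.** Consider a mechanism that draws $\pi$ from a finite set with probability proportional to $e^{-c(\pi)/\tau}$, and outputs $\pi$ and $g(\pi)+\mathcal N(0,\tau^2I)$. On a second input it uses $c',g'$. Suppose that $|c(\pi)-c'(\pi)|$ and $\|g(\pi)-g'(\pi)\|_2$ are both at most $D(\pi)$. If $\theta\ge1$ and $\theta D(\pi)\le\tau/2$ for all $\pi$, then under the first input
$$\mathbb E\,e^{\theta\mathcal L}\le\exp\big(5\theta^2\,\mathbb E D^2/\tau^2\big).$$

*Proof.* Put $u=(c'-c)/\tau$ and $t=D/\tau$. The probability ratio of $\pi$ is $e^{u(\pi)}\,\mathbb Ee^{-u}$. Given $\pi$, the Gaussian output contributes a factor at most $e^{\theta(\theta+1)t^2/2}\le e^{\theta^2t^2}$ to the expectation. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\theta\mathcal L}\le(\mathbb Ee^{-u})^\theta\,\mathbb Ee^{\theta u+\theta^2t^2}\le\exp\big(-\theta\mathbb Eu+\theta\mathbb Et^2\big)\exp\big(\theta\mathbb Eu+4\theta^2\mathbb Et^2\big).\qquad\square$$

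### 2.2 A Basic Probability Fact

**Lemma 2.2.** Let $Y_1,\dots,Y_N\in[0,b]$ be adapted to a filtration $(\mathcal F_i)$, and let $\bar Y_i=\mathbb E[Y_i\mid\mathcal F_{i-1}]$. Each of the following holds with probability at least $1-\beta$:
$$\sum Y_i\le2\sum\bar Y_i+2b\log\tfrac1\beta,\qquad\qquad\sum\bar Y_i\le2\sum Y_i+2b\log\tfrac1\beta.$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp(\sum(Y_i-2\bar Y_i)/b)$ and $\exp(\sum(\bar Y_i/2-Y_i)/b)$ have expectation at most one. Apply Markov's inequality. $\square$

## 3 Private Synthetic Graph Release for $\ell_p$ Neighbors

Fix $1\le p\le2$, and set
$$\alpha=n^{\max\{1/3,\,1-1/p\}},\quad\lambda=\lceil\log_2n\rceil,\quad K=32\lambda^2,\quad B=(3K)^{\lceil\sqrt\lambda\rceil+3},\quad M=3KB.$$
Thus $B=n^{o(1)}$. We write $a\lesssim b$ if $a\le B^{O(1)}b$. The hidden exponent never depends on the constant $C$ of Algorithm 1, which is chosen last. We assume $n$ exceeds an absolute constant, since otherwise Step 1 of the algorithm suffices.

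**Phases and scales.** The algorithm runs in phases. A phase has a parameter $A$, the current error bound, and uses
$$\Phi=A/K^2,\qquad\sigma=8K\lambda\Phi,\qquad\tau=\Phi/(B^6\Lambda).$$
The *scales* are $s_k=2^{k-1}\lceil Bn^{1/3}\rceil$ for $k=1,2,\dots$, ending with the first one that is at least $n$. There are at most $\lambda$ of them. Scale $s$ handles routes with about $s$ private edges.

For a scale $s$, let $J$ be the least positive integer with $B^{2J}\ge n/s$, and put
$$\ell=\lceil s/B^J\rceil,\qquad\phi_j=B^{j-J}\Phi,\qquad\tau_j=B^{j-J}\tau\qquad(0\le j\le J).$$
Minimality of $J$ and $s<2n$ give
$$n/s\le B^{2J}\le2B^2n/s.\tag{1}$$
Since $s^3\ge B^3n$, it follows that $B^J\le s$. Also $J\le\lceil\sqrt\lambda\rceil$. Hence
$$J\le\lambda,\qquad(3K)^{J+3}\le B,\qquad s\le\ell B^J\le2s.\tag{2}$$

The public state consists of a graph $H$ on $\mathbb V$ and a separate list of *records* for each scale. A record has a level $i\le J-2$, an ordered pair of vertices, and a value. Let $h_i(a,b)$ be the least value of a level-$i$ record for $(a,b)$, or $\infty$ if there is none.

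**Definition 3.1 (Splits).** Fix a scale $s_k$ and the public state. Let $f_0(a,b)$ be $\phi_0$ plus the least weight of an $a$–$b$ path in $G$ with at most $\ell$ edges.

For $1\le j<J$, a *level-$j$ split* $\pi$ of $(a,b)$ is a sequence of $r$ *steps* $(v_0,v_1),\dots,(v_{r-1},v_r)$, where $v_0=a$, $v_r=b$ and $1\le r\le M$. Each step is labeled *open* or *closed*. The price of $\pi$ is
$$c(\pi)=\phi_j\Big(1+\frac{r^2}{B^2}\Big)+\sum_{\text{open}}f_{j-1}(v_{q-1},v_q)+\sum_{\text{closed}}h_{j-1}(v_{q-1},v_q).$$

A *level-$J$ split* of $(a,b)$ is a list of $0\le r\le M$ open steps $(a_q,b_q)$, which need not be contiguous. With $b_0=a$ and $a_{r+1}=b$, its price is
$$c(\pi)=k\sigma\,\mathbf 1[r>0]+\Phi\frac{r^2}{B^2}+\sum_{q=1}^rf_{J-1}(a_q,b_q)+\sum_{q=0}^rd_H(b_q,a_{q+1}).$$
The terms of the last sum are its *gaps*. The empty split has price $d_H(a,b)$.

For $1\le j\le J$, define
$$f_j(a,b)=-\tau_j\log\sum_\pi e^{-c(\pi)/\tau_j},$$
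where the sum is over the level-$j$ splits of $(a,b)$. The steps of a level-$j$ split are said to have level $j-1$.

Given the public state, a price depends on $w$ only through the open steps. Whether it is finite does not depend on $w$.

### 3.1 Challenges and the New Algorithm

Suppose we measure paths with $s$ edges, and each vertex lies on $n/s$ of them. For $\ell_1$ neighbors the Euclidean sensitivity is about $\sqrt{n/s}$, which is at most $n^{1/3}$ at our scales.

An $\ell_{3/2}$ neighbor can add $s^{-2/3}$ to each of $s$ consecutive edges. If $n/s$ paths share most of this stretch, the sensitivity is about $n^{1/2}s^{-1/6}$, which is too large. We must therefore find shared stretches and publish them, although their locations are private. The random descent below does this. It reaches a given stretch of $g$ edges with probability about $(g/s)^2$.

> **Algorithm 1.**
>
> 1. Let $\nu=B^2\Lambda^2/\epsilon$. Start $H$ as a copy of $G$ in which edge $e$ has weight $\max\{0,\ w(e)+\nu+\mathcal N(0,(B\Lambda/\epsilon)^2)\}$.
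> 2. For $A=2n\nu,\ n\nu,\ n\nu/2,\dots$, while $A\ge A_*:=B^C\Lambda^2\alpha/\epsilon$, run a phase:
>    - Erase all records.
>    - For each pair $(u,v)$, perform $K$ *sweeps*. A sweep runs Call$(u,v,s_1)$, Call$(u,v,s_2),\dots$, and stops early after the first nonempty call.
> 3. Output $H$.
>
> **Call$(u,v,s)$.** Start with $(j,a,b)=(J,u,v)$.
>
> - (a) Draw a level-$j$ split $\pi$ of $(a,b)$ with probability proportional to $e^{-c(\pi)/\tau_j}$.
> - (b) For each open step $(a',b')$ of $\pi$, draw the value $y=f_{j-1}(a',b')-\phi_{j-1}/2+\mathcal N(0,\tau_j^2)$.
> - (c) Draw $I$ uniformly from $\{1,\dots,B^2\}$. If $j\ge2$ and the $I$-th step $(a',b')$ of $\pi$ exists and is open, return to (a) with $(j-1,a',b')$.
> - (d) Only now update the state. Each value drawn with $j=J$ becomes an edge of $H$ between the ends of its step, with weight $\max\{0,y\}$. Each other value becomes a record of level $j-1$ for scale $s$.
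>
> The call is *empty* if its level-$J$ split is empty. One execution of (a) and (b) is a *visit*.

**Comments.** There are at most $\lambda$ phases, and hence polynomially many calls. The sum defining $f_j$ can be evaluated, and a split sampled, by dynamic programming over the number of steps and the current vertex. So the algorithm runs in polynomial time.

For the analysis, fix the input $w$ and a neighbor $w'$. All probabilities refer to the run on $w$. Define
$$x_v=\max_{e\ni v}|w(e)-w'(e)|,\qquad x(P)=\sum_{v\in P}x_v.$$
The weight of a simple path $P$ differs by at most $x(P)$ between the two inputs. Since $\|x\|_p\le2$, we have $\|x\|_{3/2}\le\rho:=2\alpha/n^{1/3}$.

By Hölder's inequality, every simple path with at most $\ell$ edges has $x(P)\le\xi:=(\ell+1)^{1/3}\rho$. By (1) and (2),
$$B^J\xi\le(3sB^{2J})^{1/3}\rho\lesssim\alpha.\tag{3}$$
Let $\kappa=M^J\xi/\tau$. In every phase $\tau\ge B^{C-7}\Lambda\alpha/\epsilon$. So, for $C$ large enough and all $0\le j\le J$,
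$$M^j\xi\le\kappa\tau_j,\qquad\kappa\lesssim\alpha/\tau,\qquad\kappa\le\epsilon/(4\Lambda).\tag{4}$$

**Definition 3.2 (Trees).** A *level-0 tree* for $(a,b)$ is an $a$–$b$ walk in $G$ with at most $\ell$ edges. Its *cost* is $\phi_0$ plus its weight.

A *level-$j$ tree* consists of a level-$j$ split, a level-$(j-1)$ tree for each open step, and a level-$(j-1)$ record for each closed step. The cost of a step is the cost of its tree or the value of its record. The cost of the tree is the price of the split with these costs in place of $f_{j-1}$ and $h_{j-1}$.

A tree is *available* in a call if its records exist when the call starts. By induction, $f_j(a,b)$ is at most the cost of every available level-$j$ tree for $(a,b)$.

We may imagine that each call first draws a complete *sampled tree*, by applying (a) recursively to every open step. At level 0 it takes an optimal simple path with at most $\ell$ edges for $w$, and one for $w'$, and keeps the one with larger $x(P)$.

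We identify each node of this tree with its subtree. The algorithm sees only the nodes it visits. Since $M\le B^2$, given the tree, each node of level $j\ge1$ is visited with probability exactly
$$B^{2(j-J)}=\tau_j^2/\tau^2.\tag{5}$$

The *witness* of a value drawn in (b) is the sampled subtree of its step. *Expanding* a step means replacing records by their witnesses, recursively, until none remain. Concatenating the leaves then gives the *walk* of the step. Below level $J$, the cost and walk of a tree do not change with time.

**Lemma 3.1.** There is an event $\mathcal G$ of probability at least $1-\gamma\delta/4$ on which the following hold.

1. Each initial edge $e$ of $H$ has weight in $[w(e),w(e)+2\nu]$.
2. Each level-$j$ node of a sampled tree costs at most $\phi_j/(10B)$ more than any available level-$j$ tree for the same pair.
3. A value $y$ with a level-$i$ witness $T$ satisfies $\operatorname{cost}(T)-0.7\phi_i\le y\le\operatorname{cost}(T)-0.4\phi_i$.
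4. Each level-$i$ step of any tree costs at least $0.3\phi_i$ more than the weight of its walk. Moreover, $d_H\ge d$ at all times.

*Proof.* A pair has at most $n^{3M}$ splits at each level, and $\pi$ is drawn with probability $e^{-(c(\pi)-f_j)/\tau_j}$. All sampled trees together have $n^{O(1)}$ nodes. So, for some $\Gamma=O(M\Lambda)$, the following hold simultaneously with the stated probability:

- claim 1;
- every sampled split has $c(\pi)\le f_j+\Gamma\tau_j$;
- every noise term in (b) has magnitude at most $\Gamma\tau_j$.

A sampled leaf costs at most $f_0+2\xi\le f_0+\tau_0$. Summing over the descendants of a level-$j$ node, its cost exceeds $f_j$ by at most
$$\sum_{i\le j}M^{j-i}\Gamma\tau_i\le2(3K)^J\Gamma\tau_j\le\phi_j/(10B).$$
This proves claim 2. Claim 3 follows from the same bound and $\Gamma\tau_{i+1}\le\phi_i/10$.

For claim 4, induct on the level. A tree of level $i<J$ costs at least $\phi_i$ more than the weight of its walk, and publishing it removes at most $0.7\phi_i$. In particular, every edge added to $H$ weighs at least the distance between its ends. $\square$

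**Lemma 3.2.** For $j<J$, a walk with at most $\ell B^j$ edges has a level-$j$ tree without records whose cost is at most its weight plus $2(j+1)\phi_j$.

*Proof.* The case $j=0$ is immediate. Otherwise divide the walk into at most $B$ parts with at most $\ell B^{j-1}$ edges each. By induction the excess is at most $2\phi_j+B\cdot2j\phi_{j-1}$. $\square$

### 3.2 Privacy Analysis

In Lemmas 3.3–3.6 we assume $\mathcal G$ and fix a phase and a scale $s=s_k$. We use the fact that $d_H\le d+A$ throughout the phase. This is Lemma 3.9, whose proof relies only on Lemmas 3.1 and 3.2.

**Lemma 3.3 (Cutting).** Let $z$ lie on the walk of a level-$i$ step $(a,b)$ of an available tree. There are available level-$i$ trees for $(a,z)$ and $(z,b)$ whose total cost exceeds that of the step by at most $3\phi_i$.

*Proof.* We show by induction on $i$ that the excess is at most $2\phi_i$ for an open step. A closed step is first replaced by its witness, which adds at most $0.7\phi_i$.

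At level 0, cutting the walk adds $\phi_0$. At a higher level, suppose that $z$ lies on step $q$ of the $r$ steps of the tree. Cut that step, and form two trees with $q$ and $r-q+1$ steps. Since $q^2+(r-q+1)^2\le r^2+1$, the excess is at most $3\phi_{i-1}+\phi_i(1+B^{-2})\le2\phi_i$. $\square$

**Lemma 3.4 (Shape).** Every sampled split has at most $KB$ steps, and each vertex lies on the walks of at most $22$ of them.

*Proof.* A root with $r>0$ steps costs at least $d(u,v)+\sigma+\Phi r^2/B^2$. By comparison with the empty split, it costs at most $d(u,v)+A+\Phi/(10B)$. Hence $r\le KB$.

Now let a node of level $i+1$ have $r\le KB$ steps, and let one of its children have $r'\ge2$ steps. Replace this child by two children with $\lfloor r'/2\rfloor$ and $\lceil r'/2\rceil$ steps. By Lemma 3.1(2),
$$\phi_{i+1}\frac{2r+1}{B^2}+\phi_i-\phi_i\frac{r'^2-1}{2B^2}\ge-\frac{\phi_i}{10}.$$
Thus $r'^2\le(4K+3)B^2\le K^2B^2$, and the first claim follows by induction from the root.

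Suppose that $z$ lies on steps $q<q'$ of a level-$(i+1)$ node. Cut both steps at $z$ and delete everything between the cuts. Cutting adds at most $6\phi_i$, and deleting saves at least $0.3(q'-q-1)\phi_i$. Lemma 3.1(2) gives $q'-q\le21$. $\square$

Witnesses are nodes of earlier sampled trees, so the lemma applies to them too. Consequently, each vertex lies on at most $22^J\lesssim1$ leaves of an expanded sampled tree.

A node *separates* the ordered pair $(z,z')$ if it has steps $q<q'$ whose walks contain $z$ and $z'$ respectively, with at least $15K$ open steps strictly between them.

**Lemma 3.5 (Few repetitions).** For each $j\ge1$ and each pair $(z,z')$, the number of calls in which a visited level-$j$ node separates $(z,z')$ is $\lesssim1$.

*Proof.* Put $i=j-1$. In each such call choose separating steps $q<q'$. There are at most $M$ values of $q'-q$, so it suffices to count the calls with one fixed value.

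Cut step $q$ at $z$ and step $q'$ at $z'$. Call the part between the cuts the *portion*. It has $q'-q+1$ steps. Let $\mu$ be their total cost, including the gaps between them if $j=J$.

Cutting adds at most $6\phi_i$ to the step costs, and at most $\phi_j(4r+4)/B^2\le(4K+1)\phi_i$ to the quadratic term. We may then replace the portion by any available sequence from $z$ to $z'$ with no more steps. If that sequence costs $\mu'$, Lemma 3.1(2) gives
$$\mu\le\mu'+5K\phi_i.\tag{6}$$

The node is visited, so all its open steps are published. In every later call, the at least $15K$ interior open steps of the portion can therefore be replaced by records, or by edges of $H$ if $j=J$. By Lemma 3.1(3), the resulting sequence costs at most $\mu-6K\phi_i$. Applying (6) in the later call shows that $\mu$ falls by at least $K\phi_i$ from each counted call to the next.

It remains to show that $\mu_{\rm first}-\mu_{\rm last}\lesssim\phi_i$.

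- Suppose $j<J$. Expanding the last portion adds at most $\sum_{i'\le i}M^{i+1-i'}\phi_{i'}\lesssim\phi_i$ to its cost. The result uses no records, so it was available in the first call. Apply (6) there.
- Suppose $j=J$. The parts before and after a portion cost at least $d(u,z)$ and $d(z',v)$. Together with the portion, they cost at most $d(u,v)+A+7\phi_i$. The triangle inequality gives $\mu\le d(z,z')+A+7\phi_i$. Also $\mu\ge d(z,z')$ and $A=K^2B\phi_i$. $\square$

**Lemma 3.6 (Congestion).** Each vertex lies on the walk of a step of the root in $\lesssim n/s$ calls.

*Proof.* We first show that in a nonempty call, the walks of the root's $r$ steps have more than $s/2$ edges in total. Let $Y$ be the sum of their weights and of the gaps. Comparison with the empty split gives
$$Y+\Phi r^2/B^2+k\sigma\le d_H(u,v)+\Phi/(10B).\tag{7}$$
Suppose the walks have at most $s/2$ edges.

If $k=1$, the initial edges of $H$ give $d_H(u,v)\le Y+s_1\nu$. Since $s_1\nu\lesssim\Lambda^2\alpha/\epsilon$, we have $s_1\nu\le\sigma/2$ for large $C$. This contradicts (7).

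If $k>1$, the preceding call had the same pair, the same $H$ and scale $s/2$, and it was empty. By (2) and Lemma 3.2 at that scale, the walks can be divided into at most $r+B\le M$ open steps, each costing at most $2\lambda\Phi/B$ more than its weight. Lemma 3.1(2) for the empty call gives
$$d_H(u,v)\le Y+\frac{2\lambda\Phi(r+B)}{B}+\frac{\Phi(r+B)^2}{B^2}+(k-1)\sigma+\frac{\Phi}{10B}.$$
With (7) and $r\le KB$, this yields $\sigma\le2(\lambda+1)(K+1)\Phi$, contradicting the definition of $\sigma$.

Now let $z$ lie on step $q$ of the root. By Lemma 3.4 and (2), the steps with index within $15K$ of $q$ contain at most
$$(30K+1)(KB)^{J-1}\ell\le s/4$$
edges. The other steps contain more than $s/4$ edges, and hence at least $s/(4\cdot22^J)$ distinct vertices $z'$. For each of them, the root separates $(z,z')$ or $(z',z)$. The root is always visited, so Lemma 3.5 bounds the number of such events over all calls and all $z'$ by $\lesssim n$. $\square$

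For a node $T$ of a sampled tree, let $X(T)$ be the sum of $x(P)$ over its leaves, *without* expanding records. For a fixed phase and scale, let $S_j$ be the sum of $X(T)^2$ over all level-$j$ nodes of all calls, visited or not.

**Lemma 3.7.** Except with probability $\delta/8$, either $\mathcal G$ fails or $S_j\lesssim\Lambda\alpha^2$ for every phase, scale and level.

*Proof.* For a leaf $P$, Hölder's inequality gives
$$x(P)^2\le(\ell+1)^{2/3}\Big(\sum_{v\in P}x_v^{3/2}\Big)^{4/3}\le(\ell+1)^{2/3}\rho^{1/2}\sum_{v\in P}x_v^{3/2}.$$
By Lemmas 3.4 and 3.6, each vertex lies on $\lesssim n/s$ leaves over all calls. Using (1) and (3),
$$S_0\lesssim(n/s)\,\xi^2\le B^{2J}\xi^2\lesssim\alpha^2.$$

Fix $j\ge1$, and let $N_{zz'}$ count the calls in which some level-$j$ node separates $(z,z')$. We need two bounds on this matrix.

*Entries.* Apply Lemma 2.2 to the indicators that a visited level-$j$ node separates the pair, conditioning on the past and on the current sampled tree. By (5), Lemma 3.5 and a union bound, with the stated probability every entry is at most some
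$$N_\infty\lesssim\Lambda B^{2(J-j)}.$$

*Row and column sums.* A vertex occurs in $\lesssim n/s$ calls. In each it occurs in at most $22^J$ nodes of level $j$. The walks of each such node contain at most $(KB)^j(\ell+1)\lesssim sB^{j-J}$ vertices. So all row and column sums are at most some
$$N_1\lesssim nB^{j-J}.$$

Hölder's inequality with three equal exponents now gives
$$\begin{aligned}
\sum_{z,z'}N_{zz'}x_zx_{z'}&\le\Big(\sum N_{zz'}x_z^{3/2}\Big)^{1/3}\Big(\sum N_{zz'}x_{z'}^{3/2}\Big)^{1/3}\Big(\sum N_{zz'}x_z^{3/2}x_{z'}^{3/2}\Big)^{1/3}\\
&\le N_1^{2/3}N_\infty^{1/3}\rho^2\ \lesssim\ \Lambda n^{2/3}\rho^2\ =\ 4\Lambda\alpha^2.
\end{aligned}\tag{8}$$

Number the open steps of a level-$j$ node consecutively, and expand $X(T)^2=(\sum_qX(T_q))^2$. The terms with $|q-q'|\le15K$ total at most $(30K+1)\sum_qX(T_q)^2$. Every other term involves only separated pairs of vertices. In one call, a given pair of vertices arises from at most $22^{2J}$ pairs of leaves. Therefore
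$$S_j\le(30K+1)S_{j-1}+2\cdot22^{2J}\sum_{z,z'}N_{zz'}x_zx_{z'}.$$
Since $(30K+1)^J\lesssim1$, the lemma follows from (8). $\square$

**Lemma 3.8.** For a sufficiently large absolute constant $C$, Algorithm 1 is $(\epsilon,\delta)$-DP for $\ell_p$ neighbors.

*Proof.* We bound the privacy loss $\mathcal L$ of the whole transcript. It consists of the noisy initial weights, the visited splits, the values $y$ and the indices $I$. The output is a function of this transcript.

*Sensitivity of a visit.* Fix the public state. Let $\eta_j(a,b)$ be the absolute difference between the values of $f_j(a,b)$ under $w$ and $w'$. For a level-$j$ split $\pi$ of finite price, let $D(\pi)$ be the sum of $\eta_{j-1}$ over its open steps. Then $D(\pi)$ bounds both the change in its price and the Euclidean change in the means in (b).

We have $\eta_0\le\xi$ and $\eta_j\le\max_\pi D(\pi)$. So (4) gives $D(\pi)\le M^j\xi\le\kappa\tau_j$. Since $\kappa\le1$,
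$$\eta_j(a,b)\le\tau_j\log\mathbb E_\pi e^{D(\pi)/\tau_j}\le2\,\mathbb E_\pi D(\pi).$$
Let $T$ be the tree sampled from $(j,a,b)$. Our choice of leaves gives $\eta_0\le X(T)$ at level 0. By induction, $D(\pi)\le2^{j-1}\mathbb E[X(T)\mid\pi]$ and $\eta_j\le2^j\,\mathbb EX(T)$. Hence
$$\mathbb E_\pi D(\pi)^2\le4^J\,\mathbb EX(T)^2.\tag{9}$$

*Composition.* Assign to each level-$j$ visit the charge $\mathbb E_\pi D(\pi)^2/\tau_j^2$, which is determined by the preceding transcript. Since $\|w-w'\|_2\le1$, assign to Step 1 the charge $(\epsilon/(B\Lambda))^2$. Let $U$ be the total charge.

Take $\theta=2\Lambda/\epsilon$. By (4), Lemma 2.1 applies to each visit. It also applies to Step 1, with a single choice of $\pi$. Thus $\mathbb E\exp(\theta\mathcal L-5\theta^2U)\le1$, and
$$\Pr[\mathcal L>5\theta U+\epsilon/2]\le e^{-\Lambda}\le\delta/2.\tag{10}$$

*The total charge.* Fix a phase and a scale. For its $t$-th call, let $U_t$ be the charge, and let
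$$W_t=\tau^{-2}\sum_TX(T)^2,$$
summed over the sampled nodes of positive level. Both quantities always lie in $[0,J\kappa^2]$.

Condition on everything before the call, including earlier sampled trees. By (5) and (9), the conditional mean of $U_t$ is at most $4^J$ times that of $W_t$. Apply the first inequality of Lemma 2.2 to $(U_t)$ and the second to $(W_t)$. Except with probability $\delta/8$, for all phases and scales,
$$\sum_tU_t\lesssim\sum_tW_t+\Lambda\kappa^2.$$
By Lemmas 3.1 and 3.7 and by (4), except with further probability $\delta/4$, the right side is
$$\lesssim\Lambda\alpha^2/\tau^2\le B^{14-2C}\epsilon^2/\Lambda.$$

There are at most $\lambda^2$ choices of phase and scale. For large $C$ we conclude that $U\le\epsilon^2/(20\Lambda)$ except with probability $\delta/2$. In that case $5\theta U\le\epsilon/2$, so (10) gives $\Pr[\mathcal L>\epsilon]\le\delta$. $\square$

### 3.3 Bound on the Approximation Error

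**Lemma 3.9.** On $\mathcal G$, we have $d_H\le d+A$ throughout the phase with parameter $A$, and $d_H\le d+A/2$ at its end.

*Proof.* Initially $d_H\le d+2n\nu$, and $d_H$ never increases. By induction, it suffices to derive the second bound from the first.

Fix $(u,v)$. After a nonempty call for this pair, its gaps and its new edges form a walk in $H$. By Lemma 3.1(3), this walk weighs at most the cost of the sampled tree minus $\sigma$. By Lemma 3.1(2), the call therefore lowers $d_H(u,v)$ by at least $\sigma-\Phi/(10B)\ge\sigma/2$.

Since $d_H\ge d$, at most $2A/\sigma<K$ calls for this pair are nonempty. So some sweep ends with an empty call at the last scale $s\ge n$.

At that scale, Lemma 3.2 turns a shortest $u$–$v$ path into at most $B$ open steps. Comparing the empty split with the resulting tree gives
$$d_H(u,v)-d(u,v)\le\lambda\sigma+(2\lambda+2)\Phi\le2\lambda\sigma=A/2.\qquad\square$$

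**Theorem 3.10.** Let $1\le p\le2$. Algorithm 1 runs in polynomial time and is $(\epsilon,\delta)$-DP for $\ell_p$ neighbors. With probability at least $1-\gamma$, the published graph satisfies, for all $u,v\in\mathbb V$,
$$0\le d_H(u,v)-d(u,v)\le n^{\max\{1/3,\,1-1/p\}}\cdot e^{O(\sqrt{\log n}\,\log\log n)}\cdot\frac{\log^2(n/(\gamma\delta))}{\epsilon}.$$

*Proof.* Privacy is Lemma 3.8. For accuracy, take $w'=w$ in the analysis. On $\mathcal G$, Lemmas 3.1(4) and 3.9 give $d\le d_H\le d+A_*$ when the algorithm stops. $\square$

**Comments.** The exponent $3/2$ appears in (8), where the powers of $B^{J-j}$ in $N_1^{2/3}$ and $N_\infty^{1/3}$ cancel.

If one person changes at most $L$ weights by at most one each, the change has $\ell_{3/2}$ norm at most $L^{2/3}$. Running the algorithm on $w/L^{2/3}$ and scaling back gives error $L^{2/3}n^{1/3+o(1)}$ for fixed privacy parameters.

## 4 Larger Norms and Optimality

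### 4.1 Error Bound with One Level

For $p\ge2$ the descent is unnecessary, and the overhead becomes polylogarithmic.

**Theorem 4.1.** For $2\le p\le\infty$, there is a polynomial-time algorithm that is $(\epsilon,\delta)$-DP for $\ell_p$ neighbors and publishes a graph $H$ such that, with probability at least $1-\gamma$,
$$0\le d_H-d\le n^{1-1/p}(\log n)^{O(1)}\Lambda^2/\epsilon.$$

*Proof.* Run Algorithm 1 with
$$\alpha=n^{1-1/p},\qquad B=(3K)^4,\qquad s_1=\lceil Bn^{1/p}\rceil,$$
and with $J=1$ at every scale. Multiply $\nu$ and the standard deviation in Step 1 by $n^{1-2/p}$, which is an upper bound on $\|w-w'\|_2$.

Now $\lesssim$ hides only powers of $\log n$. Conditions (2) hold, the charge of Step 1 is unchanged, and $s_1\nu\lesssim\Lambda^2\alpha/\epsilon$. The only other uses of the parameters and of the norm were (3) and Lemma 3.7, which we now replace.

We have $\|x\|_2\le2n^{1/2-1/p}$. So we may take $\xi=\sqrt n\,\|x\|_2\le2\alpha$, and $B^J\xi\lesssim\alpha$ holds. By the Cauchy–Schwarz inequality and Lemmas 3.4 and 3.6,
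$$S_0\le(\ell+1)\sum_{\text{leaves }P}\ \sum_{v\in P}x_v^2\lesssim s\cdot\frac ns\,\|x\|_2^2\lesssim\alpha^2.$$
Finally $S_1\le MS_0\lesssim\alpha^2$. The proofs of Lemmas 3.8 and 3.9 now apply unchanged. $\square$

### 4.2 Lower Bound

The matching lower bound is the standard group privacy argument for a single query.

**Theorem 4.2.** Let $1\le p\le\infty$ and $\delta\le\epsilon/10$, and let $G$ be the path on $n$ vertices. No algorithm that is $(\epsilon,\delta)$-DP for $\ell_p$ neighbors can, on every input, estimate the distance between the ends with error less than $(n-1)^{1-1/p}/(4\epsilon)$ with probability $0.9$.

*Proof.* Let $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Let $w=0$, and let $w'$ give every edge weight $k(n-1)^{-1/p}$. These inputs are joined by $k$ neighboring changes, and their distances differ by $k(n-1)^{1-1/p}$.

Let $O$ be the event that the output is accurate for $w$. An accurate algorithm has $\Pr_w[O]\ge0.9$ and $\Pr_{w'}[O]\le0.1$. Applying the privacy inequality $k$ times gives
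$$0.9\le0.1e^{k\epsilon}+ke^{k\epsilon}\delta\le0.2e,$$
a contradiction. $\square$

**Comments.** For $p\ge3/2$, releasing all distances has the same worst-case error exponent as releasing one. At $p=2$, the rate $\tilde O(n^{1/2})$ of [FLL22] holds for Euclidean neighbors and is optimal there up to logarithms.

## 5 Conclusion

The error exponent $1/3$ for private APSP distances, previously known for $\ell_1$ neighbors, holds for $\ell_p$ neighbors if and only if $p\le3/2$. For every $p\ge3/2$ the optimal exponent is $1-1/p$, and a synthetic graph attaining it can be computed in polynomial time. Our results do not determine the optimal exponent for $1\le p<3/2$, or whether the $n^{o(1)}$ factor at $p=3/2$ can be made polylogarithmic.
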